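# AN ALGORITHM FOR VARIATIONAL INEQUALITIES INVOLVING THE SUM OF A PSEUDOMONOTONE AND A STRONGLY MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalty and regularization methods lead to variational inequalities with operator $F+G$, where $F$ is pseudomonotone and $G$ is strongly monotone. Such a sum need not be pseudomonotone or have a Minty solution. For Lipschitz $F$ and $G$ on a compact convex subset of $\mathbb R^n$, we give a deterministic algorithm that reaches residual $\delta$ with $O(n\kappa^{10}\Lambda^6)$ operator evaluations. Here $\kappa$ is the condition number of $G$ alone, and $\Lambda$ is logarithmic in $1/\delta$ and the other data. The operator $G$ need not be a gradient and may be much smaller than $F$. No deterministic algorithm has such a bound if $F$ is only pseudomonotone with respect to its solution set, or if there are two pseudomonotone summands.

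**Keywords** Variational inequality · Pseudomonotonicity · Tikhonov regularization · Forward–backward method · Evaluation complexity

**Mathematics Subject Classification** 47J20 · 65K15 · 90C60

## 1 Introduction

Given a closed convex set $C\subset\mathbb R^n$ and an operator $F:C\to\mathbb R^n$, the variational inequality VI$(C,F)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. We denote its solution set by $S$. A standard way to stabilize this problem, or to select a point of $S$, is to add a small strongly monotone operator to $F$ (see [4]).

This paper is about the resulting subproblem VI$(C,F+G)$, with $F$ pseudomonotone and $G$ strongly monotone. We seek a *$\delta$-solution*:

$$\text{Find } x\in C \text{ such that } \langle F(x)+G(x),y-x\rangle\ge-\delta\|y-x\|\quad\forall y\in C. \tag{1.1}$$

The difficulty is that the sum loses the structure of its terms. On $C=[1,2]$, take $F(x)=\frac32-2x$, which is negative and hence pseudomonotone, and take $G(x)=x$. Then no $x\in C$ satisfies $\langle F(y)+G(y),y-x\rangle\ge0$ for all $y\in C$. In other words, there is no Minty solution.

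Hao [6] proved that Tikhonov trajectories of a solvable pseudomonotone problem converge. Tam, Yao and Yen [15] showed that all the regularized operators may fail to be pseudomonotone, and asked why one should use them at all. Dinh and Muu [3] observed that available algorithms do not solve the subproblems of penalty and regularization methods. They therefore bypassed the subproblems and computed the limit of the Tikhonov trajectories directly.

Later work does not cover (1.1) either. Anagnostides, Farina, Sandholm and Zhang [1] solve Lipschitz variational inequalities in polynomial time, provided the whole operator has a Minty solution. Soleymani, Farina and Jaillet [14] use resolvents as an oracle. For Lipschitz $F$, they implement it when the modulus of the regularizer exceeds the Lipschitz constant of $F$, so that the sum is strongly monotone. Brito, Lara and Yuan [2] prove that resolvents exist for every parameter in a class containing continuous pseudomonotone operators with a zero, and note that they may be set-valued and non-Lipschitz. For general Lipschitz operators, exponentially many evaluations are necessary [7].

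We ask whether the subproblems avoided in [3] are really hard. For Lipschitz operators on a compact set, the answer is no. Theorem 3.1 solves (1.1) with a number of evaluations that is linear in $n$, polynomial in the condition number of $G$, and polylogarithmic in the other data. In particular, replacing $G$ by $\epsilon G$ costs only a power of $\log(1/\epsilon)$. Theorem 3.2 treats monotone $G$, with a bound polynomial in $1/\delta$. We know of no earlier polynomial bound for either class. Our bounds count evaluations, and we make no claim about bit complexity.

Section 4 shows that a nonsymmetric $G$ behaves very differently from a multiple of the identity. It also shows that Theorem 3.1 fails under the weaker form of pseudomonotonicity assumed in [3].

## 2 Preliminaries

We write $P_C$, $d_C$ and $N_C$ for the projection, distance function and normal cone of $C$, and $B(z,r)$ for a closed ball. The map $P_C$ is nonexpansive, and $x=P_C(z)$ if and only if $z-x\in N_C(x)$. We often use

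$$2\langle z-x,y-x\rangle=\|z-x\|^2+\|y-x\|^2-\|z-y\|^2. \tag{2.1}$$

**Definition 2.1** An operator $F$ is *pseudomonotone* on $C$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in C$. Equivalently,

$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle>0. \tag{2.2}$$

It is *pseudomonotone with respect to $S$* if the first implication holds whenever $x\in S$.

We make the following assumptions, with known constants $D,H,\mu>0$ and $\kappa\ge1$.

(A1) $C$ is nonempty, compact and convex, with diameter at most $D$, and $F$ is pseudomonotone on $C$.

(A2) $G$ is $\kappa\mu$-Lipschitz and $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2$ on $C$.

(A3) $F$ is $(H/D)$-Lipschitz, and $\|F\|,\|G\|\le H$ on $C$.

Then $S$ is nonempty, closed and convex [4].

We normalize the problem. Leaving aside the case of a single point, we pass to the affine hull of $C$ and project $F$ and $G$ onto its direction space. Thus $C$ has interior points. Next we replace $C,F,G,\delta$ by

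$$C/D,\qquad \frac{F(D\,\cdot)}{\kappa^2\mu D},\qquad \frac{G(D\,\cdot)}{\kappa^2\mu D},\qquad \min\Big\{1,\frac{\delta}{\kappa^2\mu D}\Big\}.$$

Put $R:=2+H/(\kappa^2\mu D)$ and $M:=\lceil8\kappa^2\rceil$. Now $\operatorname{diam}C\le1$, $F$ is $R$-Lipschitz, and $\|F\|,\|G\|\le R-1$. The map $T(x):=x-G(x)$ satisfies

$$\|T(x)-T(y)\|\le\sqrt{1-\kappa^{-2}}\,\|x-y\|\le(1-4/M)\|x-y\|. \tag{2.3}$$

Its values lie in the convex set $Z:=\{z:C\subset B(z,R)\}$. All centers $z$ below belong to $Z$.

The *Tikhonov curve* with center $z$ is

$$A(z):=\{x\in C: x=P_C(z-\lambda F(x))\text{ for some }\lambda\ge0\}\cup\{P_S(z)\}.$$

It consists of $P_C(z)$, $P_S(z)$, and the solutions of all the problems VI$(C,F+\epsilon(\cdot-z))$ with $\epsilon>0$.

**Lemma 2.1** *Let $x\in A(z)$.*

(i) *If $y\in C$ and $\langle z-x,y-x\rangle>0$, then $y\notin S$. If also $x\notin S$, then $\langle F(x),y-x\rangle>0$ and $\langle F(y),y-x\rangle>0$.*

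(ii) *If $x'\in A(z')$, then the numbers*
$$\varphi:=\langle z-x,x'-x\rangle,\qquad \psi:=\langle z'-x',x-x'\rangle$$
*are not both positive.*

*Proof* (i) If $x=P_S(z)$, the claim follows from the characterization of the projection. Otherwise $\langle z-x,y-x\rangle\le\lambda\langle F(x),y-x\rangle$ for some $\lambda\ge0$. Hence $\langle F(x),y-x\rangle>0$. By (2.2), $\langle F(y),y-x\rangle>0$, so $y\notin S$.

(ii) If both were positive, (i) would give $x,x'\notin S$. It would then give both $\langle F(x'),x'-x\rangle>0$ and $\langle F(x'),x-x'\rangle>0$. □

The next lemma parametrizes $A(z)$ by the distance from $z$. Exchanging a penalty for a ball constraint is a classical idea, associated with Ivanov's regularization [8].

**Lemma 2.2** *For $r\in[0,R]$, there is exactly one point $p(z,r)\in A(z)$ whose distance from $z$ is the median of $d_C(z)$, $r$ and $d_S(z)$. These points exhaust $A(z)$, and $p(z,0)=P_C(z)$, $p(z,R)=P_S(z)$. If $x,x'\in A(z)$ and $\|z-x\|\le\|z-x'\|$, then*

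$$\|x-x'\|^2\le\|z-x'\|^2-\|z-x\|^2. \tag{2.4}$$

*Moreover,*

$$\|p(z,r)-p(z',r')\|^2\le4R\max\{\|z-z'\|,|r-r'|\}, \tag{2.5}$$

$$\langle F(u),p(z,r)-u\rangle\le0\quad\forall u\in C\cap B(z,r). \tag{2.6}$$

*Proof* In the situation of (2.4), identity (2.1) gives $\varphi\le\psi$. Hence $\varphi\le0$, which is (2.4). This proves uniqueness. By Lemma 2.1(i) with $y=P_S(z)$, no point of $A(z)$ is farther from $z$ than $d_S(z)$.

For existence, let $d_C(z)<r<d_S(z)$, and let $x$ solve VI$(C\cap B(z,r),F)$. Since $C$ meets the interior of the ball,
$$-F(x)\in N_C(x)+\epsilon(x-z)$$
for some $\epsilon\ge0$, with $\epsilon=0$ unless $\|x-z\|=r$. As $x\notin S$, we have $\epsilon>0$. Thus $x\in A(z)$ and $\|x-z\|=r$.

In (2.5), call the two points $x,x'$ and the maximum $d$. By symmetry we may assume $\varphi\le0$. The two medians differ by at most $d$, so
$$\|x-x'\|^2\le\|z-x'\|^2-\|z-x\|^2\le2R(\|z-x'\|-\|z-x\|)\le4Rd.$$

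Finally, let $x=p(z,r)$ and $u\ne x$ in (2.6). If $x\in S$, use pseudomonotonicity. Otherwise $\|z-x\|\ge r\ge\|z-u\|$. Then $\langle z-x,u-x\rangle>0$ by (2.1), and Lemma 2.1(i) applies. □

We order $A(z)$ by the distance from $z$ and write $\preceq$ for this order. "Between $a$ and $b$" includes the endpoints and allows either order of $a$ and $b$.

**Definition 2.2** Let $\beta\ge0$. Points $x\in A(z)$ and $x'\in A(z')$ are *$\beta$-linked* if $\varphi\le\beta$ and $\psi\le\beta$.

Links take the place of Minty's theorem [11] that monotone operators have nonexpansive resolvents.

**Lemma 2.3** *Let $\|z-z'\|\le h$ and $\ell:=h+\sqrt{2\beta}$.*

(i) *Every point of $A(z)$ is $0$-linked to some point of $A(z')$.*

(ii) *If $x$ and $x'$ are $\beta$-linked, then $\|x-x'\|\le\ell$.*

(iii) *Let $(x,x')$ and $(u,u')$ be $\beta$-linked pairs in $A(z)\times A(z')$. If $x\preceq u$ and $u'\preceq x'$, then $\|x-u\|\le3\ell$.*

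*Proof* (i) Fix $x$. The subsets $\{\varphi>0\}$ and $\{\psi>0\}$ of $A(z')$ are relatively open and disjoint. The first misses $P_S(z')$ and the second misses $P_C(z')$. Since $A(z')$ is connected by (2.5), they do not cover it.

(ii) With $d=\|x-x'\|$, we have $d^2-hd\le\varphi+\psi\le2\beta$. Hence $d\le\ell$.

(iii) By (2.1), $\|z'-x'\|^2-\|z'-x\|^2=2\psi-d^2$. This is at most $2\beta$ and at least $d^2-2hd-2\beta\ge-h^2-2\beta$. Its absolute value is therefore at most $\ell^2$. The same holds for $(u,u')$. By (2.4),
$$\|x-u\|^2\le\|z'-u\|^2-\|z'-x\|^2+2h\|x-u\|\le2\ell^2+2\ell\|x-u\|.$$
Thus $\|x-u\|\le(1+\sqrt3)\ell$. □

The key point of the next lemma is that the loss $3\ell$ is paid only once along a chain.

**Lemma 2.4** *Let $\|z_j-z_{j-1}\|\le h$ for $1\le j\le M$, and put $\ell:=h+\sqrt{2\beta}$. Let $a_j,b_j\in A(z_j)$, $0\le j\le M$, be two sequences, each with $\beta$-linked consecutive terms. Then every $u\in A(z_M)$ between $a_M$ and $b_M$ is within $(M+3)\ell$ of a point of $A(z_0)$ between $a_0$ and $b_0$.*

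*Proof* Put $u_M=u$, and successively choose $u_{j-1}\in A(z_{j-1})$ that is $0$-linked to $u_j$. If $u_0$ is between $a_0$ and $b_0$, we are done by Lemma 2.3(ii).

Otherwise, for some $j$, the point $u_j$ is between $a_j$ and $b_j$, while $u_{j-1}$ precedes both or follows both of $a_{j-1},b_{j-1}$. For one of the two sequences, call it $(c_i)$, Lemma 2.3(iii) then gives $\|u_{j-1}-c_{j-1}\|\le3\ell$. Hence
$$\|u-c_0\|\le(M-j+1)\ell+3\ell+(j-1)\ell=(M+3)\ell.\qquad\square$$

## 3 The algorithm and its complexity

Set

$$\omega:=\frac{\delta}{100RM},\quad \alpha:=\omega^6,\quad \rho:=\omega^7,\quad \sigma:=\omega^{16},\quad s:=\omega^{22},\quad \iota:=\omega^{33},$$

$$K:=\lceil M\ln(1/\omega)\rceil,\qquad \tau:=s^{MK+3},\qquad N:=\lceil3n\ln(1/(\iota s\tau))\rceil.$$

These choices ensure that

$$3R\rho\le\alpha,\qquad 12R\sigma\le\rho^2,\qquad 8Rs\le\rho^3,\qquad 4R\iota\le\sigma^2. \tag{3.1}$$

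A *state* is a pair $(z,r)\in Z\times[0,R]$. Distances between states are measured by the maximum in (2.5). The first procedure tries to approximate $p(z,r)$.

**Procedure Locate$(z,r)$** If $r=R$, fail. If $r\le d_C(z)$, return $P_C(z)$. Otherwise put $Q_0:=C$ and, for $i=0,\dots,N$, do the following.

*Step 1.* If $d_{Q_i}(z)\ge r-\iota$, return $P_{Q_i}(z)$. If not, and $i=N$, fail.

*Step 2.* Let $u_i$ be the centroid of $Q_i\cap B(z,r)$, and put
$$Q_{i+1}:=\{y\in Q_i:\langle F(u_i),y-u_i\rangle\le0\}.$$

The second procedure makes a forward step with $G$. It then carries the current point to the new Tikhonov curve in $M$ stages.

**Procedure Advance$(z,r)$**

*Step 1.* If Locate$(z,r)$ fails, fail. Otherwise call its output $\tilde x_0$, and put $z^+:=T(\tilde x_0)$ and $z_j:=z+\frac jM(z^+-z)$. If $r=0$, return $(z^+,0)$.

*Step 2.* For $j=1,\dots,M$, call a radius $t$ *low* if Locate$(z_j,t)$ returns a point $\tilde x$ with
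$$\langle z_j-\tilde x,\tilde x_{j-1}-\tilde x\rangle<2\alpha,$$
and *high* otherwise. By bisection of $[0,R]$, find a high radius $r_j>0$ within $\iota$ of a low one. If Locate$(z_j,r_j)$ fails, fail. Otherwise call its output $\tilde x_j$.

*Step 3.* Return $(z^+,r_M)$.

Define
$$\Delta(z,x):=\|z-P_C(z-F(x))\|^2-\|z-x\|^2.$$
A state $(z,r)$ is *short at level $K$* if $r=0$, or if Locate$(z,r)$ returns $\tilde x$ with $\Delta(z,\tilde x)>2\omega^2$. For $k<K$, it is *short at level $k$* if Advance$(z,r)$ succeeds and returns a state that is short at level $k+1$. A state that is not short is *long*. Testing a state takes at most $K$ calls of Advance and one final test.

**Algorithm 1** Choose $x^g\in C$, and put $a:=(T(x^g),0)$ and $b:=(T(x^g),R)$.

*Iteration $k$* $(k=0,\dots,K)$. The state $a$ is short and $b$ is long at level $k$.

*Step 1.* By bisection of the segment $[a,b]$, find states $a^k$ and $b^k$ within $\iota$ of each other, respectively short and long at level $k$.

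*Step 2.* If $k=K$, write $a^K=(z,r)$, let $\tilde x$ be the output of Locate$(z,r)$, and stop with $\tilde w:=P_C(z-F(\tilde x))$.

*Step 3.* Put $a:=$ Advance$(a^k)$. If Advance$(b^k)$ succeeds, let $b$ be its output. Otherwise put $b:=(z^+,R)$, where $z^+$ is the center of $a$.

Let us explain the design and its sources. A point $x$ solves VI$(C,F+G)$ exactly when it lies on $A(T(x))$ with multiplier $\lambda=1$. By Lemma 2.3, the forward–backward map $x\mapsto A(T(x))$ is a set-valued contraction in the sense of Nadler [12]. Iterating it gives no control of $\lambda$, so we bisect according to where the remaining iterations would end. Advance may be discontinuous, so the bisection is repeated at every level. Lemma 2.4 shows that these repetitions preserve the contraction. Locate combines the center of gravity method [10, 13] with projection of the center onto an outer approximation, a device also used in [3].

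**Remark 3.1** (i) All bisections are well defined. Radius $0$ is low and radius $R$ is high. At every level, states with $r=0$ are short and states with $r=R$ are long. Step 3 therefore produces a short and a long state for the next level. In Locate, each cut passes through an interior point, so the centroids exist.

(ii) Suppose that $z\in Z$ and $x,y\in C$ each move by at most $\rho$ within these sets. Then $\langle z-x,y-x\rangle$ changes by at most $(2R+2)\rho\le\alpha$. Also, $\Delta(z,x)$ changes by at most $2R(R+4)\rho\le\omega^2$.

We assume no error bound for $F$, so Locate can fail at radii other than $R$. To control such failures, call a set $Y=(1-t)y+tC$, with $y\in C$ and $0<t\le1$, a *copy of size $t$*. Say that $Y$ lies *below* $U\subset C$ if
$$\langle F(u),u-v\rangle>0\quad\forall u\in U,\ v\in Y.$$
The *thickness* $\theta(x)$ of $x\in C$ is the supremum of the sizes of copies below $C\cap B(x,\rho)$, or $0$ if there is none. Note that $\theta=0$ on $S$, and that a copy contains copies of every smaller size.

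**Lemma 3.1** *Let $x\in A(z)$.*

(i) *If $x'\in C$ and $\langle z-x,x'-x\rangle\ge\alpha$, then $\theta(x')\ge s\theta(x)$.*

(ii) *If $\theta(x)>\tau$, then a copy of size $s\tau$ lies below $C\cap B(z,\|z-x\|)$.*

*Proof* We may assume $\theta(x)>0$, so $x\notin S$. Let $Y$ be a copy of size $t$ below $C\cap B(x,\rho)$. Then $Y':=(1-s)x+sY$ is a copy of size $st$. We claim that it lies below
$$U:=\{u\in C:\langle z-x,u-x\rangle\ge\rho^2/2\}.$$

Take $u\in U$ and $v\in Y$. Put $v':=(1-s)x+sv$ and $w:=v'+\frac\rho2(u-v')$. Then $w\in C$, $\|w-x\|\le s+\rho/2\le\rho$, and
$$\langle z-x,w-x\rangle\ge\rho^3/4-Rs>0.$$
Lemma 2.1(i) gives $\langle F(w),w-x\rangle>0$. The choice of $Y$ gives $\langle F(w),w-v\rangle>0$. Hence $\langle F(w),w-v'\rangle>0$. Both $w-v'$ and $u-w$ are positive multiples of $u-v'$, so (2.2) yields $\langle F(u),u-v'\rangle>0$. This proves the claim.

In (i), we have $C\cap B(x',\rho)\subset U$ by (3.1), and the result follows.

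For (ii), take $t=\tau$ and $u\in C\cap B(z,\|z-x\|)$. By (2.1), $\langle z-x,u-x\rangle\ge\frac12\|u-x\|^2$. If $\|u-x\|\ge\rho$, then $u\in U$. Otherwise $\langle F(u),u-v\rangle>0$ for $v\in Y$, and $\langle F(u),u-x\rangle\ge0$ by Lemma 2.1(i). In both cases $\langle F(u),u-v'\rangle>0$ for all $v'\in Y'$. □

**Lemma 3.2** *Any output of Locate$(z,r)$ lies in $C$ and is within $\sigma$ of $p(z,r)$. If the procedure fails, then $\theta(p(z,r'))\le\tau$ for every $r'\in[r,R]$.*

*Proof* The cases $r=R$ and $r\le d_C(z)$ are immediate. In the remaining case, $p(z,r)\in Q_i\cap B(z,r)$ for every $i$, by (2.6). At a successful stop,
$$\|p(z,r)-P_{Q_i}(z)\|^2\le r^2-d_{Q_i}(z)^2\le2R\iota\le\sigma^2.$$

Suppose the procedure fails, although $x=p(z,r')$ has $\theta(x)>\tau$. Then $x\notin S$, so $\|z-x\|=r'\ge r$. By Lemma 3.1(ii), a copy $Y$ of size $s\tau$ lies below $C\cap B(z,r)$. Consequently every $F(u_i)$ is nonzero, and $Y\subset Q_N$.

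Failure means that some $w\in Q_N$ has $\|w-z\|<r-\iota$. Hence $Q_N\cap B(z,r)$ contains $(1-\iota)w+\iota Y$, which has volume $(\iota s\tau)^n\operatorname{vol}C$. By Grünbaum's theorem [5], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Thus
$$(\iota s\tau)^n\le(1-1/e)^N<e^{-N/3},$$
contrary to the choice of $N$. □

**Lemma 3.3** *Let $(z,r)$ be a state. Define $z^+$ as in Advance if Locate$(z,r)$ succeeds, and let $z^+\in Z$ be arbitrary otherwise. Put $z_j=z+\frac jM(z^+-z)$. There are radii $r_0=r,r_1,\dots,r_M$ such that consecutive points $x_j:=p(z_j,r_j)$ are $3\alpha$-linked and the following hold.*

(i) *If Advance$(z,r)$ succeeds, it returns $(z^+,r_M)$. If also $r>0$, then $r_M>0$ and $\theta(x_0)\ge s^M\theta(x_M)$.*

(ii) *If Advance$(z,r)$ fails, then $\theta(x_M)\le s^{-M}\tau$.*

*Proof* If $r=0$, take all $r_j=0$. The points $P_C(z_j)$ are $0$-linked.

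Let $r>0$, and take the radii computed by Advance. Put
$$\psi_j(t):=\langle z_j-p(z_j,t),\,x_{j-1}-p(z_j,t)\rangle.$$
By Lemma 3.2 and (2.5), the output at the neighboring low radius is within $2\sigma$ of $x_j$. Remark 3.1(ii) therefore gives $\psi_j(r_j)\le3\alpha$, whether or not Locate$(z_j,r_j)$ succeeds.

If that call succeeds, then also $\psi_j(r_j)\ge\alpha$, since $r_j$ is high. By Lemma 2.1(ii), $x_{j-1}$ and $x_j$ are $3\alpha$-linked. By Lemma 3.1(i), $\theta(x_{j-1})\ge s\theta(x_j)$. This proves (i).

After a failure we complete the sequence as follows. Starting from any $t$ with $\psi_j(t)\le3\alpha$, increase $t$ until $\psi_j(t)=3\alpha$ or $t=R$. The resulting point is $3\alpha$-linked to $x_{j-1}$, by Lemma 2.1(ii) or (i) respectively. Its thickness is at most $\theta(x_{j-1})/s$, by Lemma 3.1(i) or because it lies in $S$.

If the failure occurs at an index $j_0\ge1$, redefine $r_{j_0}$ by this construction, starting from the radius at which Locate failed. Lemma 3.2 gives $\theta(x_{j_0})\le\tau$. This also holds for a failure in Step 1, with $j_0=0$. For $j>j_0$, use the construction starting from $t=0$. This proves (ii). □

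**Lemma 3.4** *Let $x\in A(z)$ and $w:=P_C(z-F(x))$. Then $\|x-w\|^2\le|\Delta(z,x)|$. If $\Delta(z,x)\ge\omega^2$, then $\theta(x)\ge\rho$.*

*Proof* Put $\chi:=\langle F(x),x-w\rangle$. The projection inequality and (2.1) give
$$\Delta(z,x)+\|x-w\|^2=2\langle z-w,x-w\rangle\le2\chi.$$
This proves the first claim if $\chi\le0$. If $\chi>0$, then $x\notin S$, and Lemma 2.1(i) forces $\langle z-x,w-x\rangle\le0$. By (2.1), this means $\|x-w\|^2\le\Delta(z,x)$.

If $\Delta(z,x)\ge\omega^2$, then $\chi\ge\omega^2/2$. For $u\in C\cap B(x,\rho)$ and $v\in(1-\rho)w+\rho C$, we get $\langle F(u),u-v\rangle\ge\chi-3R\rho>0$. □

We state the main result in terms of the original, unnormalized data.

**Theorem 3.1** *Suppose that* (A1)–(A3) *hold, let $\delta>0$, and put*
$$\Lambda:=\ln\Big(2+\kappa+\frac H{\mu D}+\frac{\mu D}\delta\Big).$$
*Then Algorithm* 1 *yields a $\delta$-solution of VI$(C,F+G)$. It uses $O(n\kappa^{10}\Lambda^6)$ evaluations of $F$ and $O(\kappa^4\Lambda^3)$ evaluations of $G$, with absolute implied constants.*

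*Proof* We work with the normalized problem. A state with $r>0$ that is short at level $K$ has $\Delta(z,p(z,r))\ge\omega^2$. By Lemma 3.4, its point has thickness at least $\rho\ge s$. Lemma 3.3(i) and backward induction give

$$\theta(p(z,r))\ge s^{M(K-k)+1}\quad\text{if } r>0 \text{ and }(z,r)\text{ is short at level }k. \tag{3.2}$$

Write $a^k=(z,r)$ and $x=p(z,r)$, and define $e_k:=\|z-T(x)\|$. We first show that, for $k<K$,

$$e_{k+1}\le(1-1/M)e_k+4M\omega^3. \tag{3.3}$$

Write $a^{k+1}=(z',r')$ and $u=p(z',r')$. Apply Lemma 3.3 to $a^k$, obtaining $z^+,r_j,x_j$. Apply it also to $b^k$, obtaining $\hat z^+,\hat r_j,\hat x_j$, where we choose $\hat z^+=z^+$ if Locate$(b^k)$ fails. By Lemma 3.2, (2.3) and (2.5), we have $\|z^+-\hat z^+\|\le3\sigma$. In every case $z'\in[z^+,\hat z^+]$. Therefore

$$\|z'-T(x)\|\le4\sigma,\qquad\|z'-z\|\le e_k+4\sigma. \tag{3.4}$$

We move both sequences onto common curves by putting
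$$y_j:=z+\tfrac jM(z'-z),\qquad c_j:=p(y_j,r_j),\qquad \hat c_j:=p(y_j,\hat r_j).$$
Each center moves by at most $3\sigma$, so each point moves by at most $\sqrt{12R\sigma}\le\rho$. By Remark 3.1(ii), both new sequences have $4\alpha$-linked consecutive terms. Moreover $c_0=x$, and every point between $c_0$ and $\hat c_0$ is within $\sigma$ of $x$, by (2.5).

Let $\ell:=\|z'-z\|/M+\sqrt{8\alpha}$. We claim that

$$\|u-x\|\le(M+3)\ell+\sigma. \tag{3.5}$$

*Case 1: $r'$ is between $r_M$ and $\hat r_M$.* Then $u$ is between $c_M$ and $\hat c_M$, and Lemma 2.4 gives (3.5).

*Case 2: $r'$ is not between $r_M$ and $\hat r_M$.* By Step 3 of the algorithm, Advance$(b^k)$ failed and $r'\ge r_M$. Hence $r'>\hat r_M\ge0$. By (3.2) and Lemma 3.3(ii),
$$\theta(\hat x_M)\le s^{M(K-1)+3}<s\,\theta(u).$$
Lemma 3.1(i) now gives $\langle z'-u,\hat x_M-u\rangle<\alpha$. Since $\hat c_M\preceq u$, it follows from (2.1), (2.4) and Remark 3.1(ii) that
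$$\|u-\hat c_M\|^2\le\langle z'-u,\hat c_M-u\rangle\le2\alpha\le\ell^2.$$
Together with $\|\hat c_M-\hat c_0\|\le M\ell$, this proves (3.5).

Combining (2.3), (3.4) and (3.5), we obtain
$$e_{k+1}\le4\sigma+\Big(1-\frac4M\Big)\Big[\Big(1+\frac3M\Big)(e_k+4\sigma)+3(M+3)\omega^3+\sigma\Big].$$
The right side is at most $(1-1/M)e_k+3M\omega^3+9\sigma$, which gives (3.3). The center of $a^0$ is $T(x^g)$, so $e_0\le1$. Hence
$$e_K\le\omega+4M^2\omega^3\le2\omega.$$

Next we examine the output. Write $a^K=(z,r)$ and $b^K=(\hat z,\hat r)$, with points $x=p(z,r)$ and $\hat x=p(\hat z,\hat r)$. We have $\Delta(z,x)\ge0$. For $r=0$ this holds because $x=P_C(z)$, and for $r>0$ it holds because $a^K$ is short.

We also have $\Delta(\hat z,\hat x)\le3\omega^2$. If Locate$(b^K)$ succeeds, this holds because $b^K$ is long. If it fails, then $\theta(\hat x)\le\tau<\rho$, and Lemma 3.4 applies.

By Remark 3.1(ii), $0\le\Delta(z,x)\le4\omega^2$. Lemma 3.4 gives $\|x-P_C(z-F(x))\|\le2\omega$. Thus $\tilde w$ is within $3\omega$ of both $x$ and $\tilde x$. The vector $\nu:=z-F(\tilde x)-\tilde w$ belongs to $N_C(\tilde w)$, and
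$$\|F(\tilde w)+G(\tilde w)+\nu\|\le\|F(\tilde w)-F(\tilde x)\|+\|z-T(\tilde w)\|\le3R\omega+5\omega\le\delta.$$
So $\tilde w$ satisfies (1.1).

Finally, we count evaluations. We have $\ln(1/\omega)=O(\Lambda)$, $K=O(M\Lambda)$ and $N=O(nMK\Lambda)$. Each bisection has $O(\Lambda)$ steps. The algorithm therefore calls Advance $O(K^2\Lambda)$ times. Each call evaluates $G$ at most once and calls Locate $O(M\Lambda)$ times. Each call of Locate evaluates $F$ at most $N$ times. The totals are $O(M^2\Lambda^3)$ for $G$ and $O(nM^5\Lambda^6)$ for $F$, and the latter also covers the tests at level $K$. Since $M=O(\kappa^2)$, the theorem follows. □

Strong monotonicity can be dropped at the price of a polynomial dependence on $1/\delta$.

**Theorem 3.2** *Suppose that* (A1) *and* (A3) *hold, and that $G$ is monotone and $(H/D)$-Lipschitz. For $0<\delta\le H$, a $\delta$-solution of VI$(C,F+G)$ can be found with $O\big(n(H/\delta)^{10}\ln^6(2H/\delta)\big)$ evaluations.*

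*Proof* Put $\mu=\delta/(2D)$. Apply Theorem 3.1 to $F$ and $G+\mu(\cdot-x^g)$, with $\kappa=1+2H/\delta$, with $2H$ in place of $H$, and with tolerance $\delta/2$. The added term has norm at most $\delta/2$ on $C$. □

## 4 The role of the assumptions

When $G=\epsilon(\cdot-x^g)$ with $x^g\in C$, all solutions lie on the single curve $A(x^g)$. By (2.4), at most $1+D^2/d^2$ of them have mutual distances at least $d$. For a nonsymmetric $G$ there is no comparable bound, even when $G$ is linear.

**Proposition 4.1** *For every integer $m\ge1$, there is an instance of* (A1)–(A3) *with $G$ linear and*
$$n=O(m^3),\quad D=4,\quad \mu=1/(32m),\quad \kappa=O(m),\quad H=O(m^2),$$
*for which VI$(C,F+G)$ has $2^m$ solutions at mutual distances at least $1/(6m)$.*

*Proof* We use the standard representation of a linear order by inner products. Number the leaves of a binary tree of depth $m$ from left to right, and assign orthonormal vectors to its inner nodes. Let $\sqrt m\,a_i$ be the sum of these vectors over the nodes where the path to leaf $i$ turns left. Define $b_i$ in the same way for right turns. Then $\|a_i\|^2+\|b_i\|^2=1$. Also, $\langle a_i,b_j\rangle$ equals $1/m$ if $i<j$ and $0$ otherwise.

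By the Johnson–Lindenstrauss lemma [9], we may replace these vectors by vectors in dimension $O(m^3)$, changing every inner product by at most $1/(8m)$. Put
$$x_i:=(a_i,b_i),\qquad C:=B(0,2),\qquad G(a,b):=(-b,a)+\mu(a,b).$$
Then $x_i\in C$, $\|G\|\le3$ on $C$, and
$$\langle G(x_i),x_j-x_i\rangle\ge\frac3{4m}-8\mu=\frac1{2m}\qquad(i<j).$$
In particular, $\|x_i-x_j\|\ge1/(6m)$.

Let $\gamma:=4m\ln(224m2^m)$. Define $g_i$ and $E_i(x):=\exp(\gamma\langle g_i,x-x_i\rangle)$ recursively by
$$(1-\epsilon_i)g_i=-G(x_i)-\sum_{k<i}E_k(x_i)g_k,\qquad \epsilon_i:=\sum_{k<i}E_k(x_i).$$
We check by induction that $\|g_i+G(x_i)\|\le1/(16m)$, and hence $\|g_i\|\le4$. If this holds for $k<i$, then $\langle g_k,x_i-x_k\rangle\le-1/(4m)$. Thus $\epsilon_i\le1/(224m)$, and $\|g_i+G(x_i)\|\le7\epsilon_i/(1-\epsilon_i)\le1/(16m)$.

Put $W_0:=0$, $W_i:=\min\{1,E_1+\dots+E_i\}$ and
$$F:=\sum_i(W_i-W_{i-1})g_i.$$
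Since $E_i(x_i)=1$, we have $F(x_i)=-G(x_i)$, so every $x_i$ is a solution.

Clearly $F$ is locally Lipschitz and $\|F\|\le4$. Where $i$ is the first index with $W_i=1$, we have $F=g_i+\sum_{k<i}E_k(g_k-g_i)$ with $\sum_{k<i}E_k<1$. Where there is no such index, $F=\sum_kE_kg_k$ with $\sum_kE_k<1$. The derivative of $F$ therefore has norm at most $32\gamma=O(m^2)$ almost everywhere.

It remains to prove pseudomonotonicity. For $t\in[0,2^m]$, put
$$\Phi_t:=\sum_i\min\{1,\max\{0,t-i+1\}\}\,E_i.$$
This function is convex in $x$ and strictly increasing in $t$. Let $t(x)$ be the largest $t$ with $\Phi_t(x)\le1$. Then $\gamma F(x)=\nabla\Phi_{t}(x)$ at $t=t(x)$, and $\Phi_{t(x)}(x)=1$ unless $t(x)=2^m$.

Suppose $\langle F(x),y-x\rangle\ge0$. By convexity $\Phi_{t(x)}(y)\ge\Phi_{t(x)}(x)$, so $t(y)\le t(x)$. If equality holds, the monotonicity of $\nabla\Phi_{t(x)}$ gives $\langle F(y),y-x\rangle\ge0$. Otherwise $\Phi_{t(y)}(x)<1=\Phi_{t(y)}(y)$, and convexity gives the same conclusion. □

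Any curve through these solutions has length exponential in $m$. Algorithm 1 nevertheless solves the instance with a number of evaluations polynomial in $m$ and $\log(1/\delta)$.

Our last result uses the planar lower bound of Hirsch, Papadimitriou and Vavasis [7]: there is a constant $L_0$ such that every deterministic algorithm that finds $u$ with $\|u-f(u)\|\le\delta$, for all $L_0$-Lipschitz self-maps $f$ of a fixed square, needs $\Omega(1/\delta)$ evaluations of $f$ in the worst case.

**Proposition 4.2** *Even with $\mu=\kappa=1$ and with $D,H$ bounded by absolute constants, every deterministic algorithm needs $\Omega(1/\delta)$ evaluations in the worst case to find a $\delta$-solution if pseudomonotonicity of $F$ is replaced by either of the following conditions:*

(i) *$F$ is pseudomonotone with respect to $S$ (already for $n=3$);*

(ii) *$F$ is the sum of two Lipschitz pseudomonotone operators (already for $n=2$).*

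*Proof* Let $\delta\le1$, and let $f$ be an $L_0$-Lipschitz self-map of $Q=[0,\frac14]^2$.

(i) On $C=Q\times[0,1]$, let $G$ be the identity and put
$$F(u,t):=\big(-4(1-t)^2f(u),\ t-1\big).$$
Then $S=Q\times\{1\}$. For every $u^*\in Q$,
$$\langle F(u,t),(u-u^*,t-1)\rangle=(1-t)^2\big(1-4\langle f(u),u-u^*\rangle\big)\ge0,$$
so $F$ is pseudomonotone with respect to $S$. Let $(u,t)$ be a $\delta$-solution. Testing (1.1) with $(u,\frac12)$ gives $|2t-1|\le\delta$, and hence $|4(1-t)^2-1|\le3\delta$. Testing with $(f(u),t)$ then gives $\|u-f(u)\|\le3\delta$.

(ii) On $C=Q$, put
$$F_1(u):=(-1-f_1(u),0),\qquad F_2(u):=(0,-1-f_2(u)),\qquad G(u):=u+(1,1).$$
Each $F_i$ is a positive function times a constant vector, so it is pseudomonotone. The total operator is $u-f(u)$. Testing (1.1) with $f(u)$ gives $\|u-f(u)\|\le\delta$.

In both cases an operator evaluation needs at most one evaluation of $f$, so the lower bound of [7] applies. □

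Thus the weak form of pseudomonotonicity used in [3] suffices to approach the limit of the Tikhonov method, but not to solve its subproblems at the rate of Theorem 3.1. We have not optimized the exponents in that theorem, and we do not know whether its dependence on $\kappa$ can be made polylogarithmic.

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
2. Brito, J.M.M., Lara, F., Yuan, J.: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997
3. Dinh, B.V., Muu, L.D.: Algorithms for a class of bilevel programs involving pseudomonotone variational inequalities. Acta Math. Vietnam. (2013). doi:10.1007/s40306-013-0032-1
4. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
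5. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
6. Hao, N.T.: The Tikhonov regularization algorithm for pseudomonotone variational inequalities. Acta Math. Vietnam. **31**, 283–289 (2006)
7. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379–416 (1989)
8. Ivanov, V.K.: On linear problems which are not well-posed. Dokl. Akad. Nauk SSSR **145**, 270–272 (1962)
9. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189–206 (1984)
10. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286–290 (1965)
11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
12. Nadler, S.B.: Multi-valued contraction mappings. Pac. J. Math. **30**, 475–488 (1969)
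13. Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM **12**, 395–398 (1965)
14. Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691
15. Tam, N.N., Yao, J.C., Yen, N.D.: Solution methods for pseudomonotone variational inequalities. J. Optim. Theory Appl. **138**, 253–273 (2008)
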